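# Optimal Regret Exponents for Thompson Sampling with Approximate Inference and Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Phan, Abbasi-Yadkori and Domke showed that Thompson sampling with a constant inference error $\epsilon$ in $\alpha$-divergence can have linear regret, and that for $\alpha\le0$ forced exploration reduces the regret to $o(T)$. We determine how far this can be improved in the $k$-armed Gaussian bandit, over all policies that act on the approximate posterior of the best arm. For $\alpha\le 0$, the optimal worst-case regret is $T^{\max\{1/2,\,2/(3+\nu)\}+o(1)}$ and the optimal Bayesian regret is $T^{2/(4+\nu)+o(1)}$. Here $\nu=\nu(\alpha,\epsilon)$ is a zero of a parabolic cylinder function, so the size of the error determines the exponent. For reverse KL error, worst-case regret $T^{1/2+o(1)}$ is possible exactly when $\epsilon\le\log2$. We also find the full trade-off between the two regrets, treat $\alpha>0$ for two arms, and show that fixed exploration schedules are polynomially suboptimal.

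## 1 Introduction

In a $k$-armed bandit, Thompson sampling pulls each arm with the posterior probability that it is the best one. These probabilities often come from an approximate inference method. Phan et al. (2019) asked what can be guaranteed if we know only that they are within $\epsilon$ of the exact ones in $\alpha$-divergence. They showed that the regret can be linear. They also showed that, for $\alpha\le0$, mixing in uniform exploration gives regret $o(T)$ for every $\epsilon$.

This guarantee has no rate, and it does not distinguish a small error from a large one. Later general results obtain rates under stronger assumptions, such as bounds on two different divergences (Huang et al., 2023; 2024).

We keep the original assumption on the error and allow any way of adding exploration. A policy may use all approximate best-arm distributions seen so far, in any manner. Our contributions are the following.

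- **A constant error changes the regret exponent.** We prove a lower bound for all such policies (Theorem 1). Its exponent is governed by the probability that a Brownian motion stays above a square-root boundary. For every $\alpha$ and every $\epsilon>0$, the Bayesian regret is polynomial in $T$. If the reverse KL error exceeds $\log 2$, the worst-case regret is polynomially larger than $\sqrt T$.

- **Fixed exploration schedules do not benefit from accurate inference.** However small $\epsilon$ is, and whatever the schedule, the algorithm of Phan et al. can be made to have worst-case regret $\Omega(T^{2/3})$ and Bayesian regret $\Omega(\sqrt T)$ (Theorem 2).

- **Adaptive forced exploration attains the lower bound.** We give an algorithm that renews an arm's exploration budget when the approximation recommends that arm (Theorem 3). It is optimal for $\alpha\le0$ with any number of arms, and for $\alpha>0$ with two arms. In these cases we obtain every achievable pair of worst-case and Bayesian exponents (Corollary 1).

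## 2 Background and Notations

### 2.1 The $k$-armed Bandit Problem

Arm $i$ has rewards $\mathrm{Norm}(m_i,1)$ and gap $\Delta_i=\max_jm_j-m_i$. The prior on the mean vector $M$ is $\Pi_0=\mathrm{Norm}(0,I)$. The horizon $T>k$ is known, and each arm is pulled once in the first $k$ rounds. Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$, which we call its *count*. Then $\mathrm{Regret}(T,m)=\sum_i\Delta_i\,\mathbb E N_i(T+1)$. The worst-case frequentist regret and the Bayesian regret are

$$R_F=\sup_{m\in[-1,1]^k}\mathrm{Regret}(T,m),\qquad R_B=\mathbb E_{\Pi_0}\mathrm{Regret}(T,M).$$

We write the sum of the first $s$ rewards of arm $i$ as $sm_i+W_i(s)$, where $W_1,\dots,W_k$ are independent standard Brownian motions. Under the posterior $\Pi_t$ the means are independent. After $s$ pulls of arm $i$,

$$M_i\sim\mathrm{Norm}\Big(\mu_i(s),\frac1{s+1}\Big),\qquad \mu_i(s)=\frac{sm_i+W_i(s)}{s+1}.\tag{1}$$

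The standard normal distribution function is $\Phi$.

### 2.2 Approximate Inference and Exploration Rules

Let $\Omega_i$ be the set of mean vectors for which arm $i$ is best, and let $Q_t$ be an approximation of $\Pi_t$. The two best-arm distributions are $\bar\pi_t(i)=\Pi_t(\Omega_i)$ and $\bar q_t(i)=Q_t(\Omega_i)$. An inference method is *admissible* if in every round

$$D_\alpha(\bar\pi_t,\bar q_t)\le\epsilon.\tag{2}$$

Apart from allowing equality, this is the condition in Theorem 3 of Phan et al. By data processing it follows from $D_\alpha(\Pi_t,Q_t)\le\epsilon$.

An *exploration rule* chooses the arm in round $t>k$ using $\bar q_{k+1},\dots,\bar q_t$, its past actions and its own randomness. It knows $k,T,\alpha$ and $\epsilon$. Approximate Thompson sampling is an exploration rule, with or without forced exploration.

A rule learns about the rewards only through the inference method. Some such restriction is needed, since a policy that reads the rewards could recompute (1) and ignore the approximation. Under (2), showing the rule all of $Q_t$ would not help, because the method could return $\sum_i\bar q_t(i)\,\Pi_0(\cdot\mid\Omega_i)$.

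### 2.3 The Alpha Divergence

For densities or probability vectors,

$$D_\alpha(P,Q)=\frac{1-\int p^\alpha q^{1-\alpha}}{\alpha(1-\alpha)}.$$

The limit at $\alpha=0$ is the reverse KL divergence $\mathrm{KL}(Q,P)$, and the limit at $\alpha=1$ is $\mathrm{KL}(P,Q)$. The divergence is jointly convex and lower semicontinuous. Let $d(p,q)$ be its value for Bernoulli distributions with means $p$ and $q$, and set

$$r=\max\{q:d(0,q)\le\epsilon\},\qquad \ell(q)=\min\{p:d(p,q)\le\epsilon\}.$$

Thus $r$ is the largest mass that the approximation can put on an impossible event. We have $r=0$ for $\alpha\le0$ and $r>0$ for $\alpha>0$.

The set $\{d\le\epsilon\}$ is compact and convex and contains the diagonal. Hence $\ell$ is continuous and nondecreasing, $\ell(q)\le q$, and $\ell(q)>0$ exactly when $q>r$. By (2) and data processing, every set $H$ of arms satisfies

$$\bar\pi_t(H)\ge\ell\big(\bar q_t(H)\big).\tag{3}$$

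Our bounds depend on $\alpha$ and $\epsilon$ through

$$p^+=\ell(1-r),\qquad p^-=\ell\big(\max\{0,1-(k-1)r\}\big).$$

The number $p^+$ is the lowest posterior probability that the approximation can make indistinguishable from certainty. We always have $p^-\le p^+<1$, and $p^-=p^+$ if $\alpha\le0$ or $k=2$. Explicitly,

$$p^\pm=e^{-\epsilon}\quad(\alpha=0),\qquad p^\pm=\big(1+\epsilon\alpha(\alpha-1)\big)^{1/\alpha}\quad(\alpha<0).$$

### 2.4 The Persistence Exponent

Let $\mathcal D_\lambda$ be the parabolic cylinder function of order $\lambda$, and let $\kappa(c)$ be the smallest positive zero of $\lambda\mapsto\mathcal D_\lambda(c)$. We use the following classical facts (see Breiman, 1967; Sato, 1977; Alili et al., 2005).

**Lemma 1.** *The function $\kappa$ is a continuous increasing bijection from $\mathbb R$ onto $(0,\infty)$. It equals the integer $j\ge1$ at the largest zero of the Hermite polynomial $\mathrm{He}_j$, so $\kappa(0)=1$ and $\kappa(1)=2$. For every $c$ there is $a_c>0$ such that a standard Brownian motion satisfies, for all $x\ge1$,*

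$$a_c\,x^{-\kappa(c)/2}\le\mathbb P\big(W(s)\ge c\sqrt s\ \text{ for all }s\in[1,x]\big)\le x^{-\kappa(c)/2}.$$

To see this form of the bounds, note that $e^{-u}W(e^{2u})$ is a stationary Ornstein–Uhlenbeck process. Let $P_u$ be its semigroup killed at $c$. It is self-adjoint for the Gaussian measure on $(c,\infty)$, with top eigenvalue $e^{-\kappa(c)u}$ and positive eigenfunction $e^{z^2/4}\mathcal D_{\kappa(c)}(z)$. The probability equals $\langle1,P_u1\rangle$ at $u=\frac12\log x$, so both bounds follow from the spectral theorem.

Define $\nu^\pm=\kappa(\Phi^{-1}(p^\pm))$, with $\nu^\pm=0$ if $p^\pm=0$. When the two agree we write $\nu$.

### 2.5 Problem Statement

Call $(x,y)$ *achievable* if for every $\delta>0$ there are exploration rules, one for each horizon, with $R_F=O(T^{x+\delta})$ and $R_B=O(T^{y+\delta})$ uniformly over admissible methods.

**Problem Statement.** Given $k$, $\alpha$ and $\epsilon>0$, which pairs $(x,y)$ are achievable?

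Throughout, $a$ and $C$ are positive constants that may change from line to line. They depend only on $k,\alpha,\epsilon$ and the parameter $\lambda$ of the theorem in question.

## 3 Motivating Example

This section explains the exponents informally. The proofs are in the appendices.

**Example.** Take two arms and $\alpha=0$. If $\bar\pi_t(1)\ge e^{-\epsilon}$, let $Q_t$ be the posterior conditioned on arm 1 being best. Otherwise let $Q_t=\Pi_t$. Then $\mathrm{KL}(Q_t,\Pi_t)\le\epsilon$.

Suppose the method reports $\bar q_t=(1,0)$ in every round, and the rule responds by pulling arm 2 a total of $n$ times. The reports have two possible explanations.

1. **Arm 1 is much better.** Then the exploration costs order $n$.
2. **Arm 2 is better by about $n^{-1/2}$.** The posterior $z$-score of $M_1-M_2$ then behaves like $W(s)/\sqrt s$. The reports stay the same as long as it remains above $\Phi^{-1}(e^{-\epsilon})$. By Lemma 1 this has probability about $n^{-\nu/2}$, so the regret is about $Tn^{-(1+\nu)/2}$.

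Balancing the two costs gives $T^{2/(3+\nu)}$. This exceeds $\sqrt T$ when $\nu<1$, that is, when $\epsilon>\log2$. Under the prior, the second case has an extra factor $n^{-1/2}$, and balancing gives $T^{2/(4+\nu)}$.

## 4 Regret Lower Bounds

In this section we show that no exploration rule avoids the costs in the example.

**Theorem 1 (Frequentist and Bayesian Regret).** *Let $k\ge2$, $\alpha\in\mathbb R$, $\epsilon>0$ and $\lambda>\nu^+$. There are a deterministic mapping $f$ and a constant $a>0$ such that:*

1. *$D_\alpha(\Pi,f(\Pi))\le\epsilon$ for every posterior $\Pi$.*
2. *If $Q_t=f(\Pi_t)$, then for every horizon and every exploration rule,*

$$R_F\ge a\sqrt T,\qquad R_B^{\,2+\lambda/2}\ge aT,\qquad R_F\cdot\min\{R_F,R_B\}^{(1+\lambda)/2}\ge aT.$$

*In particular, $R_F=\Omega(T^{2/(3+\lambda)})$ and $R_B=\Omega(T^{2/(4+\lambda)})$.*

The mapping does not depend on the round, the horizon, the rule or the true means. It also satisfies the divergence bound on the whole parameter space, which is stronger than (2).

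A policy that sees the rewards can achieve Bayesian regret $O(\log^2T)$ (Lai, 1987; Atsidakou et al., 2023). Theorem 1 shows that, for exploration rules, an arbitrarily small constant error replaces this rate by a power of $T$.

A rule might try to expose the error sooner by sampling the two arms at very different rates. This cannot work. Along any fixed schedule, the noise in the difference of the two empirical means is a time-changed Brownian motion, so the same persistence exponent applies (Appendix A).

### 4.1 Fixed Exploration Schedules

The algorithm of Phan et al. pulls a uniformly random arm with a prescribed probability $\rho_t$, and otherwise draws the arm from $\bar q_t$. For this algorithm a stronger bound holds.

**Theorem 2 (Fixed Schedules).** *Let $k=2$, $\alpha<1$ and $\epsilon>0$. There are a deterministic mapping $f$ with $D_\alpha(\Pi,f(\Pi))\le\epsilon$ and a constant $a>0$ with the following property. If $Q_t=f(\Pi_t)$, then every deterministic schedule $(\rho_t)$, even one tuned to $T$ and $\epsilon$, gives*

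$$R_F\ge aT^{2/3},\qquad R_B\ge a\sqrt T.$$

*If $\rho_t=0$ for all $t$, both regrets are at least $aT$.*

These are the exponents of Theorem 1 in the limit $\lambda\to0$, which corresponds to arbitrarily poor inference. The last statement shows that linear regret from under-exploration occurs for every $\epsilon>0$ under the standard Gaussian prior. Theorem 2 of Phan et al. obtained it for priors in which $M_2$ is independent of $M_1-M_2$, with an error threshold that depends on the prior.

## 5 An Algorithm with Optimal Regret

In this section we match Theorem 1. Assume $p^->0$ and fix $\lambda\in(0,\nu^-)$. Let $c=\kappa^{-1}(\lambda)$, so that $\Phi(c)<p^-$. Since $p^->0$ implies $kr<1$, we can choose $\eta>0$ with

$$k(r+3\eta)<1,\qquad p_1:=\ell\big(1-(k-1)(r+3\eta)\big)>\Phi(c).\tag{4}$$

The algorithm takes target regrets $F$ and $B$ and sets

$$K=\lceil\log^2T\rceil,\qquad g(\tau)=\min\{B\tau,\,F\sqrt\tau\}.$$

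**Algorithm 1.** After the initial pulls, set $\tau_i=1$ for every arm. In each round $t>k$:

1. Call arm $i$ *open* if $N_i(t)<g(\tau_i)$. Let $n$ be the smallest count of an open arm, or $\infty$ if none is open. Call arm $i$ *light* if $N_i(t)<Kn$.
2. (**Recommended pull**) If some light arm $i$ has $\bar q_t(i)>r+2\eta$, pull one such arm and set $\tau_i$ to its new count.
3. (**Forced pull**) Otherwise, pull an open arm with count $n$.

If no arm is open, all arms are light, and step 2 applies by (4).

The budget $g$ says that an arm last recommended at count $\tau$ is explored until its count reaches $g(\tau)$. The factor $K$ ensures that an arm is forced only when the approximation favors arms that have been sampled much more often. Their means are then known much more precisely. This reduces the analysis to the noise of a single arm, and is why the exponent does not depend on $k$ when $\alpha\le0$.

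**Theorem 3 (Frequentist and Bayesian Regret).** *Let $k\ge2$, $\alpha\in\mathbb R$, $\epsilon>0$ and $0<\lambda<\nu^-$. Suppose that $1\le B\le F$ and*

$$F\ge\sqrt T,\qquad B^{2+\lambda/2}\ge T,\qquad FB^{(1+\lambda)/2}\ge T.\tag{5}$$

*Then under every admissible inference method, Algorithm 1 satisfies*

$$R_F\le CF(\log T)^{\lambda+4},\qquad R_B\le CB(\log T)^{\lambda+4}.$$

*The same holds if step 2 replaces $\bar q_t$ by the empirical frequencies of $\lceil\eta^{-2}\log(kT)\rceil$ independent draws from it.*

So the upper bound needs only a sampler, while the lower bound holds even for rules that see $\bar q_t$ exactly. Together they answer the problem of Section 2.5.

**Corollary 1 (Optimal Exponents).** *Suppose that $\alpha\le0$ and $k\ge2$, or that $k=2$ and $p^+>0$. Then $(x,y)$ is achievable if and only if*

$$x\ge\max\Big\{\frac12,\frac2{3+\nu}\Big\},\qquad y\ge\frac2{4+\nu},\qquad x+\frac{1+\nu}2\,y\ge1.$$

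*In particular, $x=1/2$ is achievable if and only if $p^+\ge1/2$. The smallest values of $x$ and $y$ are achievable together if and only if $p^+\ge\Phi(1)$.*

The remaining two-armed case $p^+=0$ is immediate. There $r\ge1/2$, so the constant report $(1/2,1/2)$ is admissible and every rule has linear regret.

## 6 Numerical Values

The table evaluates Corollary 1 for reverse KL error and any fixed number of arms. Decimals are rounded.

| $\epsilon$ | $\Phi^{-1}(e^{-\epsilon})$ | $\nu$ | Worst-case exponent | Bayesian exponent |
|---|---|---|---|---|
| 0.0098 | 2.334 | 4 | 1/2 | 1/4 |
| 0.0425 | $\sqrt3$ | 3 | 1/2 | 2/7 |
| 0.1728 | 1 | 2 | 1/2 | 1/3 |
| $\log2$ | 0 | 1 | 1/2 | 2/5 |
| 1.50 | −0.765 | 1/2 | 4/7 | 4/9 |
| $\to\infty$ | $\to-\infty$ | $\to0$ | $\to2/3$ | $\to1/2$ |

There are two transitions. Above $\epsilon=-\log\Phi(1)\approx0.1728$, no rule is optimal for both criteria. Above $\epsilon=\log2$, which is one bit of error, the worst-case exponent exceeds $1/2$.

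As $\epsilon\to0$ the Bayesian exponent decreases slowly. The largest zero of $\mathrm{He}_j$ is asymptotic to $2\sqrt j$, so $\nu\sim\frac12\log(1/\epsilon)$ and the exponent is asymptotic to $4/\log(1/\epsilon)$.

For $\alpha=1$ and two arms, $r=1-e^{-\epsilon}$. The worst-case exponent is $1/2$ up to $\epsilon=\log(5/4)$. It tends to $2/3$ as $\epsilon$ increases to $\log2$, and jumps to $1$ there.

## 7 Related Work

The error model and the use of forced exploration come from Phan et al. (2019). So does the device of reweighting the posterior on the regions $\Omega_i$, which both of our lower bounds use.

Huang et al. (2023) obtain $O(\log T)$ instance-dependent regret in Bernoulli bandits from quantiles of approximate posteriors. They assume that two divergences are bounded, one with $\alpha>1$ and one with $\alpha<0$. Under the same kind of assumption, Huang et al. (2024) obtain $\tilde O(\sqrt T)$ regret in linear bandits. Both papers show that particular algorithms can fail when only one divergence is bounded. Theorem 1 instead applies to all exploration rules, and Theorem 3 needs only one divergence, on the best-arm distribution.

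Qin et al. (2022) bound the Bayesian regret using the Hellinger distance between the action distribution and $\bar\pi_t$. For a constant error their bound is linear in $T$. Mazumdar et al. (2020) analyze Langevin methods whose error shrinks as data accumulate.

The closest work in technique is that of Maran et al. (2024), whose learner sees only the exact ranking of the empirical means. They use properties of Brownian motion to obtain $\tilde O(\sqrt T)$ regret for Gaussian rewards. They also rule out logarithmic instance-dependent regret, and show that the optimal instance-dependent and worst-case rates are incompatible. For two arms, their feedback is analogous to the level $c=0$ in Lemma 1. Inference error moves this level, and that produces our continuum of exponents.

## 8 Conclusion

When a policy acts on an approximate best-arm distribution, a constant inference error determines the polynomial order of its regret. Adaptive forced exploration attains the optimal order, and fixed schedules do not.

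Our results are for Gaussian rewards, a standard Gaussian prior, fixed $k$ and a known horizon, and they are sharp up to factors $T^{o(1)}$. For $\alpha>0$ and $k\ge3$, Theorems 1 and 3 both hold, but $\nu^-$ can be smaller than $\nu^+$ and the exact region remains open. The lower bounds do not cover policies that are guaranteed a small error on the whole parameter space and also use the sampled parameter values.

## Appendix A. Proof of Theorem 1

Let $c=\kappa^{-1}(\lambda)$, so that $\Phi(c)>p^+$. Fix $p\in(p^+,\Phi(c))$. The proof has three steps.

- Lemma 2 finds a single report $q^\circ$ that is admissible on a large set of posteriors.
- Lemma 3 bounds from below the probability that the posterior never leaves this set.
- Section A.3 turns these probabilities into regret bounds.

### A.1 The Mapping

**Lemma 2.** *There are a probability vector $q^\circ$ and $\delta_0\in(0,\Phi(c)-p)$ such that $D_\alpha(\pi,q^\circ)\le\epsilon$ for every probability vector in*

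$$S=\Big\{\pi:\ \pi(1)\ge p,\ \sum_{j\ge3}\pi(j)\le\delta_0\Big\}.$$

*Proof.* If $\alpha\le0$, take $q^\circ=(1,0,\dots,0)$. Then $D_\alpha(\pi,q^\circ)=d(\pi(1),1)\le\epsilon$, since $\pi(1)\ge\ell(1)$.

Let $\alpha>0$. We have $d\le\epsilon$ at the points $(1,1-r)$ and $(p^+,1-r)$, and $d(1,1)=0$. Choose $s\in(0,1)$ with $p=(1-s)p^++s$, and put $q=1-(1-s)r\in(0,1)$. By joint convexity, $d(1,q)$ and $d(p,q)$ are at most $(1-s)\epsilon$. For $k=2$, take $q^\circ=(q,1-q)$ and use convexity.

For $k\ge3$, take

$$q^\circ=\Big((1-\xi)q,\ (1-\xi)(1-q),\ \frac\xi{k-2},\dots,\frac\xi{k-2}\Big).$$

Write $\pi_x=(x,1-x,0,\dots,0)$. Since $\alpha>0$, we have $D_\alpha(\pi_x,q^\circ)\to d(x,q)$ as $\xi\to0$. Fix $\xi>0$ small enough that this divergence is below $\epsilon$ at $x=p$ and $x=1$. By convexity it is below $\epsilon$ for all $x\in[p,1]$. The function $D_\alpha(\cdot,q^\circ)$ is continuous on the simplex, so the bound holds on a neighborhood of this segment. That neighborhood contains $S$ for small $\delta_0$. ∎

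Define $f(\Pi)=\sum_iq^\circ(i)\,\Pi(\cdot\mid\Omega_i)$ if the best-arm distribution $\bar\pi$ of $\Pi$ lies in $S$, and $f(\Pi)=\Pi$ otherwise. In the first case the likelihood ratio is constant on each $\Omega_i$, so $D_\alpha(\Pi,f(\Pi))=D_\alpha(\bar\pi,q^\circ)\le\epsilon$. This proves the first claim of the theorem.

### A.2 The Probability That the Report Never Changes

Choose $\delta\in(0,1/2]$ with $\Phi(c-2\delta)\ge p+\delta_0$. Let $\mathcal M$ be the set of $m\in[-1,1]^k$ with $m_1\in[0,1/2]$ and $m_j\le-1/2$ for all $j\ge3$. For real $n\ge1$, put

$$\mathcal M_0=\Big\{m\in\mathcal M:m_2\le-\frac12\Big\},\qquad\mathcal M_n=\Big\{m\in\mathcal M:\frac\delta{2\sqrt n}\le m_2-m_1\le\frac\delta{\sqrt n}\Big\}.$$

**Lemma 3.** *Fix a deterministic sequence of $T$ pulls that starts with one pull of each arm, and let $n_i(t)$ be its counts. Let $E$ be the event that, along this sequence, $\bar\pi_t\in S$ for all $k<t\le T$. There is $a>0$, independent of the sequence, such that:*

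1. *If $m\in\mathcal M_0$, then $\mathbb P(E)\ge a$.*
2. *If $m\in\mathcal M_n$ and $n_2(T+1)\le n$, then $\mathbb P(E)\ge an^{-\lambda/2}$.*

*Proof.* For a large constant $A$, define the following events, where $s$ ranges over $1,\dots,T$:

$$E_1=\{W_1(s)\ge A-s/8\ \ \forall s\},\qquad E_j=\{W_j(s)\le-A+s/8\ \ \forall s\}\quad(j\ge2).$$

Each has probability at least a positive constant depending only on $A$. For $E_1$, require $W_1(1)\ge A+1$, and note that a Brownian motion with positive drift stays above $-1$ forever with positive probability. The other events are symmetric.

**Arms with a large gap.** Fix a round and omit it from the notation. Let $u_j=\frac1{n_1+1}+\frac1{n_j+1}\le1$ be the posterior variance of $M_1-M_j$. If $m_j\le-1/2$, then on $E_1\cap E_j$ formula (1) gives

$$\mu_1\ge-\frac18+\frac A{n_1+1},\qquad\mu_j\le-\frac38-\frac{A-1}{n_j+1}.$$

So $\mu_1-\mu_j\ge\frac14+(A-1)u_j\ge\sqrt{(A-1)u_j}$. For large $A$,

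$$\bar\pi_t(j)\le\Pi_t(M_j>M_1)\le\Phi\big(-\sqrt{A-1}\big)\le\delta_0/k.\tag{6}$$

For $m\in\mathcal M_0$ this applies to every $j\ge2$. Since $1-\delta_0>p$, we get $E\supseteq E_1\cap\dots\cap E_k$. These events are independent, which proves part 1.

**The nearly tied arm.** Now assume the hypotheses of part 2. Put

$$v_t=\frac1{n_1(t)}+\frac1{n_2(t)}\in\Big[\frac1n,2\Big],\qquad X_t=\frac{W_1(n_1(t))}{n_1(t)}-\frac{W_2(n_2(t))}{n_2(t)}.$$

For $s\le t$ we have $\mathrm{Cov}(X_s,X_t)=v_t=\min\{v_s,v_t\}$. Thus $(X_t)$ has the same law as $(W(v_t))$. By Brownian scaling and Lemma 1, the event

$$E_0=\{X_t\ge c\sqrt{v_t}\ \text{ for all }k<t\le T\}$$

has probability at least $a_c(2n)^{-\lambda/2}$.

All of $E_0,\dots,E_k$ are increasing in the independent unit increments of $W_1,-W_2,\dots,-W_k$. Increasing events of independent variables are positively correlated (Esary et al., 1967). Hence their intersection has probability at least $an^{-\lambda/2}$.

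Write $u=u_2$ and $v=v_t$. We claim that on this intersection, in every round,

$$\mu_1-\mu_2\ge(c-2\delta)\sqrt u.\tag{7}$$

The empirical means $\hat m_i=m_i+W_i(n_i)/n_i$ satisfy $\hat m_1\ge-1/8$ and $\hat m_2\le9/8$. Since $m_2-m_1\le\delta\sqrt v$, they also satisfy $\hat m_1-\hat m_2\ge(c-\delta)\sqrt v$. Let $x_1=\min\{\hat m_1,3\}$ and $x_2=\max\{\hat m_2,-3\}$. Then $|x_i|\le3$ and $x_1-x_2\ge\min\{\hat m_1-\hat m_2,1\}$. Since $\mu_i=\hat m_in_i/(n_i+1)$,

$$\mu_1-\mu_2\ge x_1-x_2-3u\ge\min\{(c-\delta)\sqrt v,1\}-3u.$$

For $u<1$ we have $u\le v\le u/(1-u)$. So (7) holds whenever $u<u_0$, for a constant $u_0>0$ that depends only on $c$ and $\delta$.

If $u\ge u_0$, the events $E_1$ and $E_2$ give $\mu_1-\mu_2\ge Au-5/4$. This is at least $|c|$ once $A\ge(2+|c|)/u_0$. So (7) holds in this case too.

By (7), $\Pi_t(M_1>M_2)\ge p+\delta_0$. Together with (6) for $j\ge3$, this gives $\bar\pi_t\in S$. ∎

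### A.3 Completing the Proof

Fix the rule's random seed and feed it the report $q^\circ$ in every round. This produces a deterministic sequence of pulls. On the event $E$ for this sequence, the actual run makes the same pulls, by induction on $t$.

Let $\theta_n$ be the probability, over the seed, that this sequence pulls arm 2 more than $n$ times. The seed is independent of the rewards. By Lemma 3, the regret on $\mathcal M_0$ is at least $a\theta_nn$. It is also at least $1/2$, because of the initial pull of arm 2. The set $\mathcal M_0$ has positive prior mass, so there is $a_1>0$ such that for all $n\ge1$,

$$R:=\min\{R_F,R_B\}\ge a_1\max\{1,\theta_nn\}.$$

Take $n=2R/a_1$, so that $\theta_n\le1/2$. If $n>T/2$, then $R\ge a_1T/4$ and the last two inequalities of the theorem are immediate.

Otherwise, consider $m\in\mathcal M_n$. Arm 2 is best, and every other arm has gap at least $\delta/(2\sqrt n)$. By Lemma 3,

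$$\mathrm{Regret}(T,m)\ge(1-\theta_n)\cdot an^{-\lambda/2}\cdot\frac T2\cdot\frac\delta{2\sqrt n}.$$

Since $\Pi_0(\mathcal M_n)\ge an^{-1/2}$, we obtain $R_F\ge aTn^{-(1+\lambda)/2}$ and $R_B\ge aTn^{-1-\lambda/2}$. Substituting $n=2R/a_1$ gives the last two inequalities.

Finally, a rule combined with $f$ is an ordinary bandit policy. Every policy has regret at least $\sqrt{(k-1)T}/27$ on some unit-variance Gaussian instance with means in $[0,1]^k$ (Lattimore and Szepesvári, 2020, Theorem 15.2). This gives the first inequality. ∎

## Appendix B. Proof of Theorem 2

Since $\alpha<1$, we have $d(p,1)\to0$ as $p\to1$. Fix $p\in(1/2,1)$ with $d(p,1)\le\epsilon$. Let $f(\Pi)=\Pi(\cdot\mid\Omega_i)$ if $\Pi(\Omega_i)\ge p$ for some $i$, and $f(\Pi)=\Pi$ otherwise. In the first case the divergence is $d(\Pi(\Omega_i),1)\le\epsilon$.

Put $n=2+\lceil\sum_{t=3}^T\rho_t\rceil$. We first show that an arm can get stuck when the means are tied. We then raise its mean slightly.

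**Lemma 4.** *If $m=(x,x)$ with $x\in[0,1/2]$, then $\mathbb P(N_2(T+1)\le6n)\ge a$.*

*Proof.* Let $G$ be the event that there is no $t\le T+1$ with $N_2(t)\ge n>N_1(t)$. Counts only increase, so either $G$ or its counterpart with the arms exchanged occurs. By symmetry, $\mathbb P(G)\ge1/2$.

Let $G'$ be the event that all of the following hold:

- there are at most $4n$ uniform exploration rounds;
- $W_1(s)\ge-4s/\sqrt n$ for all $s\ge n$;
- $W_2(n)\le4\sqrt n$.

Markov's inequality, time inversion and the reflection principle give $\mathbb P(G')\ge\frac34-3\Phi(-4)$. Thus $\mathbb P(G\cap G')\ge1/5$.

The event $G\cap G'$ is determined by the seed, $W_1$, and $W_2$ on $[0,n]$. It is therefore independent of

$$G''=\{W_2(s)-W_2(n)\le-A\sqrt n\ \text{ for all }s\in[2n,7n]\},$$

where $A>4$ is a constant. By scaling, $\mathbb P(G'')$ is positive and depends only on $A$.

On $G\cap G'\cap G''$, consider a round with $N_2\in[2n,7n]$. Then $N_1\ge n$, and (1) gives

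$$\mu_1\ge x-\frac5{\sqrt n},\qquad\mu_2\le x-\frac{A-4}{8\sqrt n}.$$

The posterior variance of $M_1-M_2$ is at most $2/n$. For large $A$ we get $\bar\pi_t(1)\ge p$, so $\bar q_t(2)=0$. In this range arm 2 is pulled only in uniform rounds. There are at most $4n$ of these, so its count never exceeds $6n$. ∎

Now let $m=(x,x+\Delta)$ with $\frac1{4\sqrt n}\le\Delta\le\frac1{2\sqrt n}$. The event in Lemma 4 depends on the rewards of arm 2 only through the first $6n$. For these rewards, the likelihood ratio of the tied instance to $m$ has second moment $e^{6n\Delta^2}\le e^{3/2}$ under $m$. By Cauchy–Schwarz, the event has probability at least $e^{-3/2}a^2$ under $m$.

The regret on these instances is therefore at least $a(T-6n)/\sqrt n$, and they have prior mass at least $a/\sqrt n$. On any instance with gap at least $1/2$, the initial and uniform pulls cost at least $n/8$. Hence

$$R_F\ge a\max\Big\{n,\frac{T-6n}{\sqrt n}\Big\},\qquad R_B\ge a\max\Big\{n,\frac{T-6n}n\Big\}.$$

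Minimizing over $n$ gives orders $T^{2/3}$ and $\sqrt T$. If $\rho_t\equiv0$, then $n=2$ and both bounds are linear. ∎

## Appendix C. Proof of Theorem 3 and Corollary 1

Write $L=\log T$. We may assume that $T$ exceeds a large constant. We use only the following two properties of the test in step 2.

- (P1) At a recommended pull of arm $i$, $\bar q_t(i)\ge r+\eta$.
- (P2) At a forced pull, $\bar q_t(i)\le r+3\eta$ for every light arm $i$.

With empirical frequencies, Hoeffding's inequality shows that both hold in all rounds with probability at least $1-1/T$. Their failure adds at most $\max_i\Delta_i$ to the regret, so we assume that they hold.

Fix $m$ with $\|m\|_\infty\le3\sqrt L$, and let $*$ be a best arm. Let $\mathcal G$ be the event that, for every arm $i$ and every integer $1\le s\le T$,

$$|W_i(s)|\le3\sqrt{sL},\qquad\sup_{0\le x\le1}|W_i(s+x)-W_i(s)|\le3\sqrt L.$$

A union bound gives $\mathbb P(\mathcal G^c)\le6kT^{-3}$. On $\mathcal G$, formula (1) gives

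$$|\mu_i(s)-m_i|\le6\sqrt{L/s}.\tag{8}$$

Let $Z$ be the count of arm $*$ at the start of the first round in which it is not open. Set $Z=\infty$ if there is no such round. The proof has four steps.

- Lemma 5 bounds the pulls of a suboptimal arm unless $Z$ is small.
- Lemma 6 shows that forced pulls of arm $*$ keep its noise on one side of a square-root boundary.
- Lemma 7 deduces that $Z$ is rarely small.
- Lemma 8 checks that the budget $g$ balances the two costs.

### C.1 Pulls of Suboptimal Arms

**Lemma 5.** *There is a constant $C_1$ such that the following holds on $\mathcal G$. If $\Delta_i>0$ and $Z>C_1L/\Delta_i^2$, then $N_i(T+1)\le2g(y_i)$, where $y_i=1+C_1KL/\Delta_i^2$.*

*Proof.* Consider a recommended pull of arm $i$, and let $s=\min\{N_i,N_*\}$ just before it. By (P1) and (3),

$$\Pi_t(M_i>M_*)\ge\bar\pi_t(i)\ge\ell(r+\eta)>0.$$

Hence $\mu_*-\mu_i\le C/\sqrt s$. By (8), $s\le C_1L/\Delta_i^2$.

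If $*$ is open in this round, then $N_i<Kn\le KN_*$, so $N_i\le Ks$. If it is not open, then $N_*\ge Z>s$, so $N_i=s$. In both cases the new count is at most $y_i$. Thus $\tau_i\le y_i$ throughout.

A forced pull of arm $i$ therefore leaves its count below $g(y_i)+1$. A recommended pull leaves it at most $\min\{T,y_i\}$. This is at most $g(y_i)$, because $B\ge1$ and $F\ge\sqrt T$. Since $g(y_i)\ge1$, the lemma follows. ∎

### C.2 Forced Pulls of the Best Arm

**Lemma 6.** *On $\mathcal G$, suppose that arm $*$ receives a forced pull when its count is $s\ge K$. Then $-W_*(s')\ge c\sqrt{s'}$ for all real $s'\in[s,s+1]$.*

*Proof.* In this round $n=s$. Let $H=\{i:N_i\ge Ks\}$ be the set of arms that are not light. By (P2) and (4), $H$ is nonempty. So at most $k-1$ arms are light, and $\bar q_t(H)\ge1-(k-1)(r+3\eta)$. By (3), $\bar\pi_t(H)\ge p_1$.

Put $x=m_*+7\sqrt{L/(Ks)}$. For $i\in H$, (8) gives $\mu_i\le m_*+6\sqrt{L/(Ks)}$, and the posterior variance is at most $1/(Ks)$. Thus $\Pi_t(M_i>x)\le\Phi(-\sqrt L)$.

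Fix $\delta>0$ with $\Phi(c+2\delta)<p_1$. If the best arm lies in $H$ and $M_i\le x$ for all $i\in H$, then $M_*\le x$. So for large $T$,

$$\Pi_t(M_*\le x)\ge p_1-k\Phi(-\sqrt L)\ge\Phi(c+2\delta).$$

By (1), this means

$$c+2\delta\le\big(x-\mu_*(s)\big)\sqrt{s+1}=7\sqrt{\frac{L(s+1)}{Ks}}+\frac{m_*-W_*(s)}{\sqrt{s+1}}.$$

Now use $s\ge K\ge L^2$, the bound $|m_*|\le3\sqrt L$, and the increment bound in $\mathcal G$. For $s'\in[s,s+1]$ they give

$$\frac{-W_*(s')}{\sqrt{s+1}}\ge c+2\delta-\frac{16}{\sqrt L}.$$

Since $1\le(s+1)/s'\le1+1/K$, the claim follows for large $T$. ∎

Let $\mathcal T$ be the set of powers of two in $[1,T]$, and let $h(\tau)=(\tau/g(\tau))^{\lambda/2}$.

**Lemma 7.** *For every finite $z>0$,*

$$\mathbb P(\mathcal G\cap\{Z\le z\})\le(2K)^{\lambda/2}\sum_{\tau\in\mathcal T:\ g(\tau)\le z}h(\tau).$$

*Proof.* Suppose that $\mathcal G$ holds and $Z\le z$. Take the value of $\tau_*$ in the round that defines $Z$, and choose $\tau\in\mathcal T$ with $\tau\le\tau_*<2\tau$. Then $g(\tau)\le Z\le z$. All pulls of arm $*$ made at counts $\tau_*,\dots,Z-1$ were forced.

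For any real $s'\in[2K\tau,g(\tau)]$, the integer $s=\lceil s'\rceil-1$ satisfies $\max\{\tau_*,K\}\le s\le Z-1$. By Lemma 6,

$$-W_*(s')\ge c\sqrt{s'}\quad\text{for all }s'\in[2K\tau,g(\tau)].$$

For fixed $\tau$, scaling and Lemma 1 bound the probability of this event by $(2K\tau/g(\tau))^{\lambda/2}$. If the interval is empty, this bound exceeds 1 and is still valid. A union bound over $\tau$ finishes the proof. ∎

### C.3 The Budget

**Lemma 8.** *For $1\le\tau\le T$,*

$$\frac{Th(\tau)}{\sqrt{g(\tau)}}\le F,\qquad\frac{Th(\tau)}{g(\tau)}\le B.$$

*Proof.* On $[1,(F/B)^2]$ we have $g(\tau)=B\tau$, and both expressions decrease in $\tau$. At $\tau=1$ they equal $TB^{-(1+\lambda)/2}$ and $TB^{-1-\lambda/2}$, so the bounds follow from (5).

On $[(F/B)^2,F^2]$ we have $g(\tau)=F\sqrt\tau$. Both expressions are multiples of powers of $\tau$, so it suffices to check the endpoints. The left endpoint was just covered. At $\tau=F^2$ they equal $T/F\le F$ and $T/F^2\le1\le B$. Since $T\le F^2$, this covers every $\tau$. ∎

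### C.4 Completing the Proof of Theorem 3

The event $\mathcal G^c$ and the arms with $\Delta_i\le1/T$ contribute at most a constant to the regret. For each other arm we use Lemma 5 when it applies, and $N_i(T+1)\le T$ otherwise. With Lemma 7,

$$\mathrm{Regret}(T,m)\le C+\sum_{i:\,\Delta_i>1/T}\Big[2\Delta_ig(y_i)+CL^\lambda\sum_{\tau\in\mathcal T}Th(\tau)\,\Delta_i\,\mathbf 1\Big\{\Delta_i^2\le\frac{C_1L}{g(\tau)}\Big\}\Big].\tag{9}$$

**Frequentist regret.** For $m\in[-1,1]^k$,

$$\Delta_ig(y_i)\le F\sqrt{\Delta_i^2+C_1KL}\le CFL^{3/2}.$$

By Lemma 8, each term of the inner sum in (9) is at most $F\sqrt{C_1L}$. Since $|\mathcal T|\le CL$, we get $R_F\le CFL^{\lambda+3/2}$.

**Bayesian regret.** The regret is always at most $2T\|m\|_\infty$. So the means with $\|M\|_\infty>3\sqrt L$ contribute $O(1)$, and we integrate (9) over the rest.

A nonzero gap $\Delta_i$ equals $|M_i-M_j|$ for some $j\ne i$, and each such difference has a bounded density. Hence $\mathbb E\Delta_i\le C$, and for every $z>0$,

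$$\mathbb E\big[\Delta_i^{-1};\ \Delta_i>1/T\big]\le CL,\qquad\mathbb E\big[\Delta_i;\ \Delta_i^2\le z\big]\le Cz.$$

Since $\Delta_ig(y_i)\le B\Delta_i+C_1BKL/\Delta_i$, the first term in the bracket contributes at most $CBL^4$. Each term of the inner sum has expectation at most $CL\,Th(\tau)/g(\tau)$, which is at most $CLB$ by Lemma 8. Therefore $R_B\le CB(L^4+L^{\lambda+2})$. ∎

### C.5 Proof of Corollary 1

Suppose $(x,y)$ is achievable. Apply Theorem 1, and let $\delta\downarrow0$ and $\lambda\downarrow\nu$. This gives

$$x\ge\frac12,\qquad y\ge\frac2{4+\nu},\qquad x+\frac{1+\nu}2\min\{x,y\}\ge1.$$

These are equivalent to the stated conditions.

Conversely, suppose they hold. They still hold after replacing $y$ by $\min\{x,y\}$, so assume $y\le x$. Given $\delta>0$, the targets $F=T^{x+\delta/2}$ and $B=T^{y+\delta/2}$ satisfy (5) for every $\lambda<\nu$ close enough to $\nu$. Theorem 3 then shows that $(x,y)$ is achievable.

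The value $x=1/2$ is allowed exactly when $\nu\ge1$. At $y=2/(4+\nu)$, the last condition of the corollary reads $x\ge3/(4+\nu)$. The smallest allowed $x$ satisfies this exactly when $\nu\ge2$. By Lemma 1, these two conditions on $\nu$ are $p^+\ge1/2$ and $p^+\ge\Phi(1)$. ∎
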